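\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\PM}{\mathbf{P}}
\newcommand{\SM}{\mathbf{S}}
\newcommand{\rpcs}{$\mathtt{RPCS}$\xspace}
\newcommand{\shcs}{$\mathtt{SHCS}$\xspace}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\header{\vspace{1mm}\noindent}

\begin{document}
\title{A Threshold for Subquadratic CoSimRank Search under the Orthogonal Vectors Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Threshold for Subquadratic CoSimRank Search}
\institute{}
\maketitle

\begin{abstract}
CoSimRank scores two nodes of an $n$-node, $m$-edge graph by how often random walks from them meet, with a damping factor $c$ per step. The \rpcs algorithm of Yang and Xiao approximates all scores to absolute error $\epsilon$ in $n^{2+o(1)}$ time when $1/\epsilon$ and $1/(1-c)$ are $n^{o(1)}$. We work in this range, with $c$ bounded away from $0$. We ask whether quadratic time is needed merely to name, for every node, a most similar node up to error $\epsilon$. The answer depends on $\lambda=\frac{1}{(1-c)\epsilon}$. If $\lambda=\omega(\log n)$, the task needs $n^{2-o(1)}$ time under the randomized Orthogonal Vectors Conjecture, even for $m=O(n)$, so the exponent of \rpcs is optimal. This condition cannot be relaxed. Without any conjecture, we solve the task in $m^{1+o(1)}+n^{2-\Omega(1)}$ randomized time if $\lambda=O(\log n)$, and in $m^{1+o(1)}$ time if $\lambda=o(\log n)$. For constant $c$, the same threshold holds on undirected graphs. For constant $c$ and constant maximum out-degree $\Delta>1/c$, it moves to $\epsilon=\Theta((\log n)^{-\log_\Delta(\Delta/c)})$.
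\keywords{CoSimRank, similarity search, conditional lower bound.}
\end{abstract}

\section{Introduction}
CoSimRank \cite{rs14} is a measure of node similarity that depends only on the links of a graph. Like SimRank \cite{jw02}, it follows two independent random walks, but it rewards all their meetings and not only the first. It was designed for tasks such as finding synonyms and translations, where one wants a short list of the nodes most similar to each node.

The usual way to obtain these lists is to compute the whole similarity matrix \cite{rs14,ym15,yw18}. Yang and Xiao \cite{yx21} argue that a fairly large absolute error $\epsilon$ is enough to identify similar nodes. Their algorithm \rpcs exploits this through random projection, and takes $O(n^2\epsilon^{-2}\ln n\ln\frac1\epsilon)$ time for a constant damping factor $c$. The factor $n^2$ is unavoidable if the matrix has to be written down. The lists, however, have linear size, so the output does not explain why identifying similar nodes should cost $n^2$.

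We determine when it does. Assume that $1/\epsilon$ and $1/(1-c)$ are $n^{o(1)}$ and that $c$ is bounded away from $0$, and put $\lambda=\frac1{(1-c)\epsilon}$. For finding a most similar node of every node up to error $\epsilon$, on directed graphs with $O(n)$ edges, we prove the following.
\begin{enumerate}
\item Under the randomized Orthogonal Vectors Conjecture (OVC), for every $\gamma>0$ there is an $a$ such that time $O(n^{2-\gamma})$ is impossible when $\lambda\ge a\log n$.
\item For every $a$ there is a $\gamma>0$ such that time $O(n^{2-\gamma})$ suffices when $\lambda\le a\log n$. Time $n^{1+o(1)}$ suffices when $\lambda=o(\log n)$.
\item If OVC is false, one $\gamma$ works for every $a$. Hence the lower bound in item~1 is equivalent to OVC.
\end{enumerate}
For constant $c$, the same statements hold on undirected graphs. They also hold on graphs of constant maximum out-degree $\Delta>1/c$, with $\lambda$ replaced by $\epsilon^{-\ln\Delta/\ln(\Delta/c)}$. For the value $c=0.8$ used in \cite{yx21}, the threshold is thus at $\epsilon\approx1/\log n$ in general and at $\epsilon\approx(\log n)^{-1.32}$ for out-degree two. For constant $\epsilon$ on directed graphs, it is at $1-c\approx1/\log n$.

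The lower bound embeds a hard closest pair problem \cite{rub18} into graphs. Most of the work goes into showing that it is tight. For arbitrary unit vectors, a small constant error already rules out time $n^{2-\gamma}$ under OVC \cite{rub18}, so generic search among embedding vectors cannot give item~2. Our algorithm \shcs (\underline{S}ampled \underline{H}ubs for \underline{C}o\underline{S}imRank) uses the Markov property. Each node samples $O(\lambda)$ places where its walk may be. However long the walks are, the places that two nodes sample in common account for nearly all of their meetings, except those at places where both walks are unlikely to be.

Section~\ref{sec:pre} defines the problem, and Section~\ref{sec:rw} discusses earlier work. Section~\ref{sec:lb} proves the lower bound. Section~\ref{sec:alg} presents and analyzes \shcs. Section~\ref{sec:con} lists what remains open.

\section{Preliminary}\label{sec:pre}
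\subsection{Notations and Terminology}
The input is an unweighted graph $G=(V,E)$ in which every node has an out-neighbor. An undirected edge can be traversed in both directions. The transition matrix $\PM$ moves a walk to a uniformly random out-neighbor, so each row $\PM^\ell[u]$ is a probability distribution. We write $\log$ for the binary logarithm. As in \cite{yx21}, running times count arithmetic operations. All our error tolerances are at least $1/\poly(n)$, so numbers of $O(\log n)$ bits suffice. Table~\ref{tbl:not} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols.}\label{tbl:not}
\begin{tabular}{|c|l|}\hline
\bf Symbol & \bf Meaning\\\hline
$n,m$ & Numbers of nodes and edges.\\\hline
$c,L$ & Damping factor, and $L=1/(1-c)$.\\\hline
$\epsilon,k$ & Absolute error, and length of each output list.\\\hline
$\SM$ & CoSimRank matrix.\\\hline
$\lambda$ & Threshold parameter, defined in (S1)--(S3).\\\hline
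\end{tabular}
\end{table}

\subsection{Problem Definition}
\begin{definition}[CoSimRank \cite{rs14}]
For $c\in(0,1)$ and $u,v\in V$,
\[
\SM[u,v]=\sum_{\ell\ge0}c^\ell\,\PM^\ell[u]\cdot\PM^\ell[v].
\]
\end{definition}
The dot product is the probability that independent walks from $u$ and $v$ occupy the same node after $\ell$ steps.

\begin{definition}[$\epsilon$-approximate all-nodes top-$k$ query]
Let $s_i(u)$ be the $i$-th largest of the values $\SM[u,v]$, $v\ne u$. For every $u\in V$, the query returns distinct nodes $v_1,\dots,v_k\ne u$ with $\SM[u,v_i]\ge s_i(u)-\epsilon$ for all $i\le k$.
\end{definition}

Throughout, $c$, $\epsilon$ and $k$ are functions of $n$ computable in $O(n)$ time, and \emph{$L$, $1/\epsilon$ and $k$ are $n^{o(1)}$}. We treat three settings together.
\begin{description}
\item[(S1)] Directed graphs, with $c$ at least a positive constant and $\epsilon<L$. Here $\lambda=L/\epsilon$.
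\item[(S2)] Undirected graphs, with $c$ constant and $\epsilon\le1$. Here $\lambda=1/\epsilon$.
\item[(S3)] Directed graphs of out-degree at most $\Delta$, with $c,\Delta$ constant, $c\Delta>1$ and $\epsilon\le1$. Here $\lambda=\epsilon^{-1/\varphi}$, where $\varphi=\log_\Delta(\Delta/c)>1$.
\end{description}
Hidden constants may depend on the constants of the setting.

\begin{conjecture}[OVC, randomized form]
For every $\gamma>0$ there is a $D$ such that no bounded-error algorithm decides in $O(N^{2-\gamma})$ time whether two given sets of $N$ vectors in $\{0,1\}^{\lceil D\log N\rceil}$ contain an orthogonal pair, one vector from each set.
\end{conjecture}
OVC follows from the randomized Strong Exponential Time Hypothesis \cite{wil05}.

\section{Related Work}\label{sec:rw}
We review algorithms for CoSimRank, then the results on vector search that our proofs use, and then the sources of our techniques. Table~\ref{tbl:cmp} compares the bounds.

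\begin{table}[t]
\centering
\caption{Bounds for the all-nodes top-$k$ query in settings (S1)--(S3).}\label{tbl:cmp}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
\bf Result & \bf Range & \bf Time\\\hline
Power iteration \cite{rs14} with sparse products & all $\lambda$ & $mn^{1+o(1)}$\\\hline
\rpcs \cite{yx21} & all $\lambda$ & $n^{2+o(1)}$\\\hline
\shcs (Theorem~\ref{thm:ub}) & $\lambda=o(\log n)$ & $m^{1+o(1)}$\\\hline
\shcs (Theorem~\ref{thm:ub}) & $\lambda=O(\log n)$ & $m^{1+o(1)}+n^{2-\Omega(1)}$\\\hline
Lower bound under OVC (Theorem~\ref{thm:lb}) & $\lambda=\omega(\log n)$ & $n^{2-o(1)}$\\\hline
\end{tabular}
\end{table}

\header{\bf CoSimRank and SimRank.} Power iteration \cite{rs14}, Co-Simmate \cite{ym15}, F-CoSim \cite{yw18} and \rpcs \cite{yx21} answer our query if one runs them on all nodes with error $\epsilon/2$ and scans each row. For SimRank there is extensive work on indexing, top-$k$ search and joins, for example \cite{mkk14,tx16,ge23}. We know of no earlier work that locates the accuracy at which the query becomes quadratic, for either measure.

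\header{\bf Vector search.} Hardness of approximate inner product search is studied in \cite{aprs16,chen18}. The closest work to our lower bound is that of Rubinstein \cite{rub18}, from which the hardness itself comes. We use the following three results.
\begin{description}
\item[(F1)] \cite[Theorem 4.1]{rub18} Assume OVC. For every $\gamma>0$ there are $\delta,D>0$ such that the smallest Hamming distance between two sets of $N$ binary strings of length at most $D\log N$ cannot be approximated within a factor $1+\delta$ in $O(N^{2-\gamma})$ time. The reduction is deterministic, so it applies to bounded-error algorithms.
\item[(F2)] \cite[Theorem 1.5]{acw16} Fix a small $\delta>0$. Given $N$ red and $N$ blue points in $\{0,\dots,U-1\}^d$, a $(1+\delta)$-approximate Euclidean nearest blue neighbor of every red point can be found in $(dN+N^{2-\Omega(\delta^{1/3}/\log(1/\delta))})\poly(\log(NU))$ randomized time.
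\item[(F3)] \cite{cw19} If OVC is false, there is a $\gamma_0>0$ such that, for every constant $\delta>0$, the smallest Euclidean distance between two sets of $N$ points in dimension $N^{o(1)}$ can be approximated within a factor $1+\delta$ in $O(N^{2-\gamma_0})$ randomized time.
\end{description}

\header{\bf Techniques.} \shcs builds on several known ideas. Jeh and Widom \cite{jw03} split a walk vector into hub vectors and a remainder. Sarl\'os et al.\ \cite{sar06} keep walk vectors sparse by rounding. Sampling with shared random thresholds is standard in inner product sketching \cite{dal24}, and small sets can be joined by enumerating their subsets \cite{dtl18}. Direct enumeration is too slow here, because a walk can have about $L\lambda$ pairs (step, node) of significant probability. The new ingredient is Lemma~\ref{lem:hubs}, which removes the factor $L$ and also lets us combine enumeration with (F2).

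\section{The Lower Bound}\label{sec:lb}
We turn a Hamming closest pair instance into a graph in which similarity increases with agreement. The query may return any node of the graph. The construction must therefore also make auxiliary nodes, and strings from the wrong side, lose to the intended answers.

\subsection{Main Construction}\label{sec:constr}
Let $X$ and $Y$ be lists of $N$ strings in $\{0,1\}^d$, and let $\agr(x,y)$ be the number of positions where $x$ and $y$ agree. Every entry $z$ of either list gets its own node $u_z$.

\header{\bf Directed graphs.} In (S1), let $b=d$ and $h=1$. In (S3), we require $d=\Delta^h$ for an integer $h$, and let $b=\Delta$. Put $h'=h+\lceil L\rceil$. The graph has layers $0,\dots,h'$ and one additional directed 2-cycle.
\begin{enumerate}
\item Each $u_z$ is the root of its own complete $b$-ary out-tree in layers $0,\dots,h$. The leaves are numbered $1,\dots,d$.
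\item A \emph{rail} is a directed path with one node in each of the layers $h+1,\dots,h'$. There is a rail for each pair in $\{1,\dots,d\}\times\{0,1\}$, and a private rail for each $x\in X$. The last nodes of all rails point to the same node of the 2-cycle.
\item Leaf $j$ below $u_z$ points to the start of rail $(j,z_j)$. If $z$ is an entry of $X$, the leaf also points to the start of the private rail of $z$.
\end{enumerate}
The maximum out-degree is $\max\{b,2\}$, which equals $\Delta$ in (S3).

\header{\bf Undirected graphs.} In (S2), create a \emph{coordinate node} for each pair in $\{1,\dots,d\}\times\{0,1\}$. Join $u_z$ to the $d$ coordinate nodes $(j,z_j)$. For $x\in X$, also join $u_x$ to $d$ private leaves. Finally, add $H=\lceil4NL^2/\epsilon\rceil$ \emph{dummy nodes}, each joined to all coordinate nodes.

Each of these graphs has $N\poly(d,L,1+1/\epsilon)$ nodes and edges.

\subsection{Analysis}
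We first pass from multiplicative to additive error in (F1).

\begin{lemma}\label{lem:add}
Assume OVC. For every $\gamma\in(0,\frac12]$ there are $D,\alpha>0$ with the following property. No bounded-error $O(N^{2-\gamma})$-time algorithm, given two lists of $N$ strings of length at most $D\log N$, finds a pair from the two lists whose distance is within $\alpha\log N$ of the smallest.
\end{lemma}
\begin{proof}
Take $\delta$ and $D$ from (F1). Choose $\nu>0$ so small that a Hamming ball of radius $\nu\log N$ has at most $(eD/\nu)^{\nu\log N}\le N^{1/3}$ points. Enumerate the ball around every string of the first list, and look its points up in the sorted second list. This takes $N^{4/3+o(1)}$ time. It either finds a closest pair or shows that all distances exceed $\nu\log N$. In the second case, additive error $\delta\nu\log N$ gives a $(1+\delta)$-approximation. So $\alpha=\delta\nu$ works.\qed
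\end{proof}

\begin{lemma}\label{lem:gadget}
Suppose $\lambda\ge d$. In each setting there are numbers $S_0\ge0$ and $\theta=\Omega(\epsilon\lambda/d^2)$ such that, for every $x\in X$,
\begin{align}
\left|\SM[u_x,u_y]-S_0-\theta\left(\agr(x,y)-\tfrac d2\right)\right|&\le\epsilon &&\text{for all }y\in Y,\label{eq:right}\\
\SM[u_x,w]&\le S_0+\epsilon&&\text{for all other }w\ne u_x.\label{eq:wrong}
\end{align}
\end{lemma}
\begin{proof}
\emph{Directed graphs.} Let $T=\sum_{\ell=h+1}^{h'}c^\ell$ and $T'=\sum_{\ell>h'}c^\ell$. Since $c^L\le1/e$, we have $T\ge c^{h+1}L/2$. Walks from different roots are apart up to step $h$, and together after step $h'$. In between, they are together exactly when they enter the same rail. The walk from $u_x$ enters rail $(j,x_j)$ with probability $\frac1{2d}$, and the walk from $u_y$ enters rail $(j,y_j)$ with probability $\frac1d$. So, for $y\in Y$ and any other entry $x'$ of $X$,
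\[
\SM[u_x,u_y]=T'+\frac{T\agr(x,y)}{2d^2},\qquad
\SM[u_x,u_{x'}]=T'+\frac{T\agr(x,x')}{4d^2}\le T'+\frac T{4d}.
\]
If $w$ is not a root, its walk is never in layer $\ell$ at step $\ell$, so $\SM[u_x,w]\le T'$. Both claims follow with $S_0=T'+\frac T{4d}$ and
\[
\theta=\frac T{2d^2}\ge\frac{c^{h+1}L}{4d^2}.
\]
In (S1), $h=1$ and $L=\epsilon\lambda$. In (S3), $c^h/d=d^{-\varphi}=\epsilon(\lambda/d)^\varphi\ge\epsilon\lambda/d$. Either way, $\theta=\Omega(\epsilon\lambda/d^2)$.

\emph{Undirected graphs.} Modify the walk so that a coordinate node always moves to a uniformly random dummy, and let $\SM'$ be the resulting similarity. Each transition distribution changes by at most $2N/H$ in total variation. By coupling, the probability that two walks meet at step $\ell$ changes by at most $4\ell N/H$. Hence every entry of $\SM-\SM'$ has absolute value at most $4NL^2/H\le\epsilon$. It remains to prove \eqref{eq:right} and \eqref{eq:wrong} for $\SM'$ with no error term.

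Let $\pi$ be the uniform distribution on all coordinate nodes. Write the uniform distribution on the nodes $(j,z_j)$ as $\pi+\delta_z$. Then
\[
\pi\cdot\pi=\frac1{2d},\qquad\pi\cdot\delta_z=0,\qquad
\delta_z\cdot\delta_{z'}=\frac{\agr(z,z')-d/2}{d^2}\le\frac1{2d}.
\]
With $g_i=2^{-i-1}$, the modified walks have the following distributions.
\begin{itemize}
\item From a dummy: $\pi$ at odd steps, and uniform on the dummies at positive even steps.
\item From $u_y$, $y\in Y$: the same, except $\pi+\delta_y$ at step $1$.
\item From $u_x$, $x\in X$: at step $2i$, mass $2^{-i}$ on $u_x$ and the rest uniform on the dummies. At step $2i+1$, mass $g_i$ on the private leaves and $(1-g_i)\pi+g_i\delta_x$ on the coordinate nodes.
\end{itemize}
Let $S_0$ be the value of $\SM'$ between $u_x$ and a dummy. Its meeting probabilities at steps $2i$ and $2i+1$ are $(1-2^{-i})/H$ and $(1-g_i)/(2d)$, which do not depend on $x$. We have $\SM'[u_x,u_y]=S_0+\frac c2\,\delta_x\cdot\delta_y$. This gives \eqref{eq:right} with $\theta=c/(2d^2)=c\epsilon\lambda/(2d^2)$.

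For $u_x$ and $u_{x'}$, the meeting probabilities at steps $2i$ and $2i+1$ are at most
\[
\frac{(1-2^{-i})^2}H\le\frac{1-2^{-i}}H
\qquad\text{and}\qquad
\frac{(1-g_i)^2+g_i^2}{2d}\le\frac{1-g_i}{2d},
\]
because $g_i\le\frac12$. So $\SM'[u_x,u_{x'}]\le S_0$. Finally, the graph is bipartite, with the coordinate nodes and leaves on the side opposite to $u_x$. Their similarity with $u_x$ is $0$.\qed
\end{proof}

\begin{theorem}\label{thm:lb}
Assume OVC, and fix one of the settings (S1)--(S3). For every $\gamma>0$ there is a constant $a$ such that the following holds. If $\lambda\ge a\log n$ for all large $n$, no bounded-error algorithm answers the $\epsilon$-approximate all-nodes top-$1$ query in $O(n^{2-\gamma})$ time, even on graphs with $O(n)$ edges.
\end{theorem}
\begin{proof}
We may assume $\gamma\le1$. Apply Lemma~\ref{lem:add} with $\gamma/2$, and let $X,Y$ be an instance of its problem. Append zeros to reach a length $d$ with $4D\log N\le d=O(\log N)$, taking $d$ to be a power of $\Delta$ in (S3). Distances are unchanged, and all agreements are now at least $3d/4$.

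Let $n=\lceil N^{1+\gamma/4}\rceil$, and build the graph of Section~\ref{sec:constr} for $c(n)$ and $\epsilon(n)$. It has $Nn^{o(1)}=o(n)$ nodes and edges. Add a disjoint cycle to reach exactly $n$ nodes. The new nodes have similarity $0$ with every $u_x$. Since $\lambda\ge a\log N$, a large enough constant $a$ gives $\lambda\ge d$ and
\[
3\epsilon/\theta=O(d^2/\lambda)<\min\{d/4,\ \alpha\log N\}.
\]
Let $w$ be a correct answer for $u_x$, and let $A_x=\max_{y\in Y}\agr(x,y)$. By \eqref{eq:right},
\[
\SM[u_x,w]\ge S_0+\theta(A_x-d/2)-2\epsilon\ge S_0+\theta d/4-2\epsilon>S_0+\epsilon.
\]
By \eqref{eq:wrong}, $w=u_y$ for some $y\in Y$. Using \eqref{eq:right} again,
\[
\agr(x,y)\ge A_x-3\epsilon/\theta>A_x-\alpha\log N.
\]
So the closest of the $N$ returned pairs solves the problem of Lemma~\ref{lem:add}. An $O(n^{2-\gamma})$-time query algorithm would solve it in $O(N^{2-\gamma/2})$ time, a contradiction.\qed
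\end{proof}

A top-$k$ answer contains a top-$1$ answer, so the theorem holds for every $k$. When $\lambda=\omega(\log n)$, it applies with every $\gamma>0$.

\section{The \shcs Algorithm}\label{sec:alg}
We now show that the condition $\lambda\ge a\log n$ in Theorem~\ref{thm:lb} is the right one. If a walk reaches a certain node at a certain step with probability at least $1/q$, then a $1/q$ share of its future depends only on that step and node. We call such a pair a \emph{hub}, and subtract this share. For two nodes that agree on a list of hubs, the similarity splits into terms that each can compute alone, plus the inner product of two remainders. \shcs tries all lists drawn from a small sample.

\subsection{Main Algorithm}
Set $\eta=\epsilon/40$, $\zeta=\eta/L$, $t=\lceil L\ln(L/\eta)\rceil$ and $M=\lceil t/\zeta\rceil$.

\header{\bf Walk vectors.} A \emph{state} is a pair $s=(\ell,w)$ with $1\le\ell\le t$ and $w\in V$. Its \emph{level} is $\ell$, and its weight is $c_s=c^\ell$. For vectors indexed by states, let
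\[
\ip fg=\sum_sc_sf(s)g(s),\qquad\|f\|^2=\ip ff.
\]
For a node $u$, define $p_u(\ell,w)=\PM^\ell[u,w]$. For a state $z=(j,u)$, define $p_z(\ell,w)=\PM^{\ell-j}[u,w]$ if $\ell\ge j$, and $0$ otherwise. The algorithm uses the rounded matrices
\begin{equation}\label{eq:round}
\widetilde\PM_0=\mathbf I,\qquad\widetilde\PM_\ell=\lfloor M\,\PM\widetilde\PM_{\ell-1}\rfloor/M,
\end{equation}
where the floor is entrywise. A tilde on a vector means that every $\PM^\ell$ in its definition is replaced by $\widetilde\PM_\ell$.

\header{\bf Parameters.} A positive integer $W$ is \emph{admissible} if every node $u$ satisfies
\begin{equation}\label{eq:adm}
\sum_s\min\{1,\,c_sp_u(s)/\eta\}\le W
\qquad\text{and}\qquad
\sum_sc_s\min\{p_u(s),\,1/W\}^2\le\eta.
\end{equation}
\shcs takes an admissible $W$ and a constant $C\ge1$, both chosen in Section~\ref{sec:choose}. It sets $q=\lceil W/C\rceil$.

\header{\bf Keys.} For a multiset $A$ of at most $q$ states and a node $u$, let
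\[
F_A=\frac1q\sum_{z\in A}p_z,\qquad r_{u,A}=p_u-F_A.
\]
We say that $A$ \emph{fits} $u$ if $\tilde r_{u,A}\ge-\zeta$ at every state. Write $[f]=\min\{\max\{f,0\},1/q\}$, entrywise. A \emph{key} is a pair $(A,B)$ of such multisets. With respect to a key, define
\[
\score(u,v)=\ip{\widetilde F_A}{\tilde p_v}+\ip{[\tilde r_{u,A}]}{[\tilde r_{v,B}]}.
\]

\header{\bf Search.} In a \emph{$\xi$-search} we are given nonnegative vectors of norm at most $1$, each marked left or right. With probability at least $2/3$, we must find for every left vector a right vector whose inner product with it is within $\xi$ of the largest.

Algorithm~\ref{alg} gives the pseudo-code. Each round uses fresh randomness, and only nonempty buckets are stored.

\begin{algorithm}[t]
\caption{\shcs}\label{alg}
\KwIn{$G$, $c$, $\epsilon$, $k$, an admissible $W$, and $C\ge1$.}
\KwOut{A list of $k$ nodes for every node.}
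Compute $\widetilde\PM_0,\dots,\widetilde\PM_t$ by \eqref{eq:round}\;
\For{$k\lceil32(k+1)\ln n\rceil$ rounds}{
 Independently mark each node \emph{right} with probability $\frac1{k+1}$, otherwise \emph{left}\;
 Draw an independent uniform $\chi(s)\in[0,1)$ for every state $s$\;
 $R_u\gets\{s:\chi(s)<c_s\tilde p_u(s)/\eta\}$ for every node $u$\;
 \ForEach{$u$ with $|R_u|\le10W$, and each key $(A,B)$ with all states in $R_u$}{
  Put $u$ in bucket $(A,B)$ if $u$ is left and $A$ fits $u$, or $u$ is right and $B$ fits $u$\;
 }
 \ForEach{bucket $(A,B)$}{
  Group its right nodes $v$ by $\lfloor\ip{\widetilde F_A}{\tilde p_v}/\eta\rfloor$\;
  \ForEach{group}{
   Run a $C^{-2}$-search on $[\tilde r_{u,A}]/(C\sqrt\eta)$ for the left nodes $u$ of the bucket and $[\tilde r_{v,B}]/(C\sqrt\eta)$ for the nodes $v$ of the group\;
   Record the node found for each $u$ as a \emph{candidate} of $u$\;
  }
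 }
}
\Return for each $u$ its $k$ distinct candidates $v$ of largest $\ip{\tilde p_u}{\tilde p_v}$, in order\;
\end{algorithm}

\subsection{Analysis}
Call a vector \emph{substochastic} if it is nonnegative and sums to at most $1$ on each level. The vectors $p_u$, $p_z$ and $F_A$ are substochastic. If $f$ is substochastic and $\|g\|_\infty\le\zeta$, then
\begin{equation}\label{eq:holder}
|\ip fg|\le L\zeta=\eta.
\end{equation}

\begin{lemma}\label{lem:round}
Each row of $\widetilde\PM_\ell$ has at most $M$ nonzero entries. For every node or state $z$, we have $0\le\tilde p_z\le p_z\le\tilde p_z+\zeta$. For nodes $u\ne v$,
\[
0\le\SM[u,v]-\ip{p_u}{p_v}\le\eta
\qquad\text{and}\qquad
0\le\SM[u,v]-\ip{\tilde p_u}{\tilde p_v}\le3\eta.
\]
\end{lemma}
\begin{proof}
Left multiplication by $\PM$ averages rows, and rounding lowers each entry by less than $1/M$. By induction, $0\le\PM^\ell-\widetilde\PM_\ell\le\ell/M\le\zeta$ entrywise. A row of $\widetilde\PM_\ell$ consists of nonnegative multiples of $1/M$ with sum at most $1$, so at most $M$ are nonzero. For $u\ne v$, step $0$ contributes nothing to $\SM[u,v]$, and the steps beyond $t$ contribute at most $Lc^t\le Le^{-t/L}\le\eta$. Two applications of \eqref{eq:holder} give the last claim.\qed
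\end{proof}

Both $[r_{u,A}]$ and $[\tilde r_{u,A}]$ lie between $0$ and $\min\{p_u,1/q\}$, so they are substochastic. Since $\min\{p_u,1/q\}\le C\min\{p_u,1/W\}$, condition \eqref{eq:adm} gives $\|[\tilde r_{u,A}]\|^2\le C^2\eta$. The searches in Algorithm~\ref{alg} therefore receive valid inputs.

With respect to a key $(A,B)$, the error caused by clipping is
\[
\loss(u,v)=\ip{r_{u,A}}{r_{v,B}}-\ip{[r_{u,A}]}{[r_{v,B}]}.
\]
The next lemma shows that, up to a term independent of $v$, no bucket overestimates a similarity by much.

\begin{lemma}\label{lem:sound}
For every key $(A,B)$ and all $u\ne v$,
\[
\left|\SM[u,v]-\ip{r_{u,A}}{F_B}-\score(u,v)-\loss(u,v)\right|\le5\eta.
\]
If $A$ fits $u$ and $B$ fits $v$, then $\loss(u,v)\ge-4\eta$.
\end{lemma}
\begin{proof}
By bilinearity,
\[
\ip{p_u}{p_v}=\ip{r_{u,A}}{F_B}+\ip{F_A}{p_v}+\ip{[r_{u,A}]}{[r_{v,B}]}+\loss(u,v).
\]
The entries of $p_u-\tilde p_u$ and $F_A-\widetilde F_A$ lie between $0$ and $\zeta$. So $\|r_{u,A}-\tilde r_{u,A}\|_\infty\le\zeta$, and clipping does not increase this distance. The same holds for $v$ and $B$. By \eqref{eq:holder}, adding tildes changes the second and third terms by at most $2\eta$ each. Together with Lemma~\ref{lem:round}, this gives the first claim.

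If the multisets fit, then $-2\zeta\le r_{u,A}\le p_u$ and $-2\zeta\le r_{v,B}\le p_v$. At a state where the two remainders do not have opposite signs, their product is at least the clipped product. Elsewhere the clipped product is $0$, and the product is at least $-2\zeta(p_u+p_v)$. Summing with \eqref{eq:holder} gives $\loss(u,v)\ge-4\eta$.\qed
\end{proof}

The central step is that any two nodes are likely to share a key with small loss. We charge the loss at a state to the mass that would have been subtracted there had the state been sampled. Each walk has only one unit of mass, so the bound does not grow with the number of levels.

\begin{lemma}\label{lem:hubs}
Fix nodes $u\ne v$. There is a key $(A,B)$, depending on $\chi$, with all its states in $R_u\cap R_v$, such that $r_{u,A}\ge0$, $r_{v,B}\ge0$ and
\[
\mathbb E[\loss(u,v)]\le4\eta.
\]
\end{lemma}
\begin{proof}
Start with empty $A$ and $B$, and process the levels $\ell=1,\dots,t$ in order. For a state $s$ of level $\ell$, let $f(s)$ and $g(s)$ be the values of $r_{u,A}(s)$ and $r_{v,B}(s)$ just before level $\ell$ is processed. If $s\in R_u\cap R_v$, add $\lfloor qf(s)\rfloor$ copies of $s$ to $A$ and $\lfloor qg(s)\rfloor$ copies to $B$.

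We first check that this gives a key with nonnegative remainders. Adding a copy of $s$ lowers the remainder at $s$ by $1/q$, and changes no other entry of level at most $\ell$. On level $1$ we have $f=p_u\ge0$. For $\ell>1$, the identity $p_z(\ell,\cdot)=p_z(\ell-1,\cdot)\PM$ holds for $z=u$ and for every state $z$ of level below $\ell$. Therefore
\[
f(\ell,\cdot)=r_{u,A}(\ell-1,\cdot)\,\PM.
\]
By induction, $f$ and the final $r_{u,A}$ are nonnegative on every level. The entries of the final $r_{u,A}$ on level $t$ sum to $1-|A|/q$, so $|A|\le q$. The same argument applies to $B$.

Let $I(s)$ be the indicator of $s\in R_u\cap R_v$, and define
\[
\mu(s)=\frac{\lfloor qf(s)\rfloor+\lfloor qg(s)\rfloor}q,\qquad
\psi(s)=\min\{\tilde p_u(s),\tilde p_v(s)\}.
\]
Because $u$ and $v$ use the same $\chi(s)$, the mean of $I(s)$ is $\rho(s)=\min\{1,c_s\psi(s)/\eta\}$. The value $\mu(s)$ depends only on $\chi$ at lower levels, so it is independent of $I(s)$. Hence
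\begin{equation}\label{eq:budget}
\sum_s\rho(s)\,\mathbb E[\mu(s)]=\mathbb E\Big[\sum_sI(s)\mu(s)\Big]=\frac{\mathbb E[|A|+|B|]}q\le2.
\end{equation}

If $I(s)=1$, both final remainders at $s$ are below $1/q$, and $s$ contributes nothing to the loss. If $I(s)=0$, it contributes $c_s(fg-[f][g])$, where we omit the argument $s$. Suppose by symmetry that $f\ge g$, and write
\[
fg-[f][g]=g\,(f-[f])+[f]\,(g-[g]).
\]
The last term vanishes unless $g>1/q$, in which case $[f]\le g$. Also $f-[f]\le\lfloor qf\rfloor/q$, and likewise for $g$. Since $f\le p_u$ and $g\le p_v$, we obtain
\[
fg-[f][g]\le\min\{f,g\}\,\mu\le(\psi+\zeta)\,\mu.
\]
Now $(1-\rho)c_s\psi\le\eta\rho$, both when $\rho=1$ and when $\rho<1$. Moreover, $\mu\le p_u+p_v$. Using independence again, and then \eqref{eq:budget} and \eqref{eq:holder},
\[
\mathbb E[\loss(u,v)]\le\eta\sum_s\rho(s)\,\mathbb E[\mu(s)]+\zeta\sum_sc_s\big(p_u(s)+p_v(s)\big)\le2\eta+2\eta.
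\]
This proves the lemma.\qed
\end{proof}

Say that $\xi$-search has \emph{saving} $\kappa\in(0,1]$ if it can be solved on $N\le n$ vectors, with at most $\sigma$ nonzero entries each, in $(N\sigma+N^{2-\kappa})\poly(\log n)$ time.

\begin{theorem}\label{thm:alg}
Let $W$ be admissible, let $C\ge1$ be a constant, and suppose that $C^{-2}$-search has saving $\kappa$. Then Algorithm~\ref{alg} answers the $\epsilon$-approximate all-nodes top-$k$ query with probability at least $1-1/n$, in time
\[
\left(m+(30C)^{2W/C}\,n^{2-\kappa}\right)k^2\poly(W,L,L/\epsilon,\log n).
\]
\end{theorem}
\begin{proof}
\emph{Accuracy.} Fix $u$ and $i\le k$. Call $w\ne u$ \emph{good} if $\ip{\tilde p_u}{\tilde p_w}\ge s_i(u)-35\eta$. By Lemma~\ref{lem:round}, the $i$ nodes most similar to $u$ are good. Suppose that $u$ has fewer than $i$ good candidates at the start of a round. Then one of those $i$ nodes, say $v$, is not yet a candidate. Consider three events in this round.
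\begin{enumerate}
\item The node $v$ is right, while $u$ and its good candidates are left. This has probability at least $\frac1{k+1}(1-\frac1{k+1})^k\ge\frac1{e(k+1)}$.
\item We have $|R_u|,|R_v|\le10W$, and the key $(A,B)$ of Lemma~\ref{lem:hubs} has $\loss(u,v)\le16\eta$. Each sample has expected size at most $W$ by \eqref{eq:adm}, and this loss is nonnegative. By Markov's inequality, the probability is at least $1-\frac2{10}-\frac14=\frac{11}{20}$, independently of the first event.
\item The search on the group of $v$ in bucket $(A,B)$ succeeds. Given the first two events, $u$ and $v$ are in this bucket, because nonnegative remainders imply that $A$ fits $u$ and $B$ fits $v$. The conditional probability is at least $\frac23$.
\end{enumerate}
All three occur with probability at least $\frac1{8(k+1)}$. In that case let $v'$ be the node that this search finds for $u$. The grouping and the search each lose at most $\eta$, so $\score(u,v')\ge\score(u,v)-2\eta$. Applying Lemma~\ref{lem:sound} to $(u,v')$ and to $(u,v)$,
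\begin{align*}
\SM[u,v']&\ge\ip{r_{u,A}}{F_B}+\score(u,v')-9\eta\\
&\ge\ip{r_{u,A}}{F_B}+\score(u,v)-11\eta\ \ge\ \SM[u,v]-32\eta.
\end{align*}
By Lemma~\ref{lem:round}, $v'$ is good. It is right, so it is a new candidate.

Divide the rounds into $k$ phases of $\lceil32(k+1)\ln n\rceil$ rounds each. A phase that starts with fewer than $i$ good candidates fails to add one with probability at most $n^{-4}$. Take a union bound over $u$, $i$ and the phases. With probability at least $1-1/n$, every $u$ ends with at least $i$ good candidates for every $i\le k$. Its $i$-th returned node then satisfies
\[
\SM[u,v_i]\ge\ip{\tilde p_u}{\tilde p_{v_i}}\ge s_i(u)-35\eta>s_i(u)-\epsilon.
\]

\emph{Time.} Computing \eqref{eq:round} takes $O(mMt\log n)$ time. A set of at most $10W$ states has at most
\[
\binom{10W+q}q\le\big(e(10C+1)\big)^q\le(30C)^q
\]
multisets of size at most $q$. So in each round a node tries at most $K=(30C)^{2q}=O((30C)^{2W/C})$ keys. Every vector that the algorithm handles has at most $(q+1)Mt$ nonzero entries, and buckets are formed by sorting. Each bucket has at most $L/\eta+1$ groups. The bucket sizes $N_j$ satisfy $N_j\le n$ and $\sum_jN_j\le Kn$. Hence $\sum_jN_j^{2-\kappa}\le Kn^{2-\kappa}$. There are $O(k^2\log n)$ rounds, and the bound follows.\qed
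\end{proof}

\subsection{Choosing $W$ and $C$}\label{sec:choose}
\begin{lemma}\label{lem:width}
In each of (S1)--(S3), some $W=O(\lambda)$ is admissible for all graphs.
\end{lemma}
\begin{proof}
The two sums in \eqref{eq:adm} are at most $L/\eta$ and $L/W$. So $W=\lceil L/\eta\rceil$ is always admissible, which settles (S1) and (S2).

In (S3), let $j$ be the least integer with $(c/\Delta)^j\le\eta$, and let $Q=\Delta^j$. Then $Q=O(\lambda)$ and $c^j\le\eta Q$. Level $\ell$ of $p_u$ has at most $\Delta^\ell$ nonzero entries. The first sum in \eqref{eq:adm} is therefore at most
\[
\sum_{\ell\le j}\Delta^\ell+\sum_{\ell>j}\frac{c^\ell}\eta\le(2+L)Q.
\]
For $W=JQ$, the second sum is at most
\[
\sum_{\ell\le j}\frac{(c\Delta)^\ell}{W^2}+\sum_{\ell>j}\frac{c^\ell}W
\le\eta\left(\frac{c\Delta}{(c\Delta-1)J^2}+\frac LJ\right).
\]
Both conditions hold when $J$ is a large enough integer constant.\qed
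\end{proof}

Increasing $C$ reduces the number of keys, but requires more accurate searches. The next lemma bounds their cost. Its proof uses standard reductions, including the blocking argument of \cite{vw10}.

\begin{lemma}\label{lem:search}
For constant $\xi\in(0,\frac12]$, $\xi$-search has saving $\Omega(\xi^{1/3}/\log(1/\xi))$. If OVC is false, it has a positive saving that does not depend on $\xi$.
\end{lemma}
\begin{proof}
It suffices to achieve error $O(\xi)$ for small $\xi$. Extend all vectors to unit length, using one new coordinate for the left vectors and another for the right vectors. A left--right pair $x,y$ then has squared distance $2-2\ip xy$. Project to $O(\xi^{-2}\log N)$ dimensions by a random Johnson--Lindenstrauss map \cite{jl84}, generated only on the coordinates that occur, and round to a fine grid. With high probability, each squared distance changes by at most $\xi$, and so is at most $5$. A $(1+\xi)$-approximate nearest neighbor now has inner product within $O(\xi)$ of the largest. The first claim follows from (F2).

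Suppose that OVC is false. Cut each side into blocks of $b=\lceil N^{1/3}\rceil$ points. By (F3) and repetition, we can estimate the smallest squared distance between subsets of two blocks to within $\xi$, with failure probability $N^{-3}$, in $b^{2-\gamma_0}\poly(\log N)$ time. For $\tau=\xi,2\xi,\dots$ up to $6$, go through all pairs of a left and a right block. Estimate this distance for the left points that are still unanswered. If the estimate is at most $\tau$, compare all pairs in the two blocks. Answer each unanswered left point that has a partner there within squared distance $\tau+\xi$.

Each exhaustive comparison answers at least one point, so there are at most $N$ of them. A point whose smallest squared distance is $\tau^*$ is answered by the first $\tau\ge\tau^*+\xi$, so its error is at most $3\xi$. Up to logarithmic factors, the time is $(N/b)^2b^{2-\gamma_0}+Nb^2=O(N^{2-\gamma_0/3}+N^{5/3})$.\qed
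\end{proof}

\begin{theorem}\label{thm:ub}
In each of the settings (S1)--(S3), with $L$, $1/\epsilon$ and $k$ all $n^{o(1)}$, the $\epsilon$-approximate all-nodes top-$k$ query can be answered with probability at least $1-1/n$ within the following bounds.
\begin{enumerate}
\item Time $(m+2^{O(\lambda)}n)\,k^2\poly(\lambda,L,\log n)$ always suffices. This is $m^{1+o(1)}$ when $\lambda=o(\log n)$.
\item For every $a>0$ there is a $\gamma>0$ such that time $m^{1+o(1)}+O(n^{2-\gamma})$ suffices when $\lambda\le a\log n$.
\item If OVC is false, the $\gamma$ in item~2 can be chosen independently of $a$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $W$ from Lemma~\ref{lem:width}, and note that $L/\epsilon\le\poly(\lambda)$ in every setting. For item~1, take $C=1$. All inner products in a search lie in $[0,1]$, so any right vector is a valid answer to a $1$-search. Thus Theorem~\ref{thm:alg} applies with $\kappa=1$.

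If $\lambda\le a\log n$, then for $C\ge2$,
\[
(30C)^{2W/C}=n^{O(a\log C/C)}.
\]
By Lemma~\ref{lem:search}, $C^{-2}$-search has saving $\kappa=\Omega(C^{-2/3}/\log C)$. This decays more slowly than $\log C/C$. For a large enough constant $C=C(a)$, the displayed factor is therefore at most $n^{\kappa/2}$. Theorem~\ref{thm:alg} gives time $(m+n^{2-\kappa/2})n^{o(1)}$, which proves item~2 with $\gamma=\kappa/3$. If OVC is false, the same argument applies with a $\kappa$ that does not depend on $C$.\qed
\end{proof}

\header{\bf Remark.} Item~3 contradicts the conclusion of Theorem~\ref{thm:lb}, as one sees by choosing $\epsilon$ with $a\log n\le\lambda\le2a\log n$. In each setting, that conclusion is therefore equivalent to OVC.

\section{Conclusion}\label{sec:con}
Under OVC, and in settings (S1)--(S3) with subpolynomial $L$ and $1/\epsilon$, the exponent $2$ of \rpcs is optimal for identifying similar nodes when $\lambda=\omega(\log n)$. On sparse graphs it can be lowered whenever $\lambda=O(\log n)$, and it drops to $1$ when $\lambda=o(\log n)$. These statements are asymptotic. The constant in $2^{O(\lambda)}$ is large, and we make no claim that \shcs is practical.

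We have not determined the exact exponent at $\lambda=a\log n$, nor a superlinear lower bound for small $a$. The threshold also remains open for undirected graphs with $c\to1$, for out-degree $\Delta\le1/c$, and for finding only the single most similar pair. Finally, our results do not settle the question of \cite{yx21} whether the full matrix can be approximated in $O(n^2\ln n\ln\frac1\epsilon)$ time.

\end{document}
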